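# Conservation Inequalities for Predictive Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

No algorithm can increase Kolmogorov complexity by more than a constant. Predictive complexity of square-loss type can be increased by a factor of order $\log n$ on sequences of length $n$. We determine, up to constant factors, which transformations increase it and by how much.

For a computable transformation, the largest complexity of an output, as a function of the complexity of the input, is bounded, or is linear, or outgrows every computable function. Rates such as $k\log k$, $k^2$ and $2^k$ never occur. For a transformation of a finite set, the worst-case factor is of the order of the number of bits it can convert from unary to binary form. For every permutation of positions we find the worst-case increase at each level of complexity. The main tool is an estimate of how an arbitrary map changes the rank of a binary tree.

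## 1 Introduction

In on-line prediction, bits $x_1,x_2,\ldots$ are revealed one at a time. Before seeing $x_i$, a forecaster names a number $p_i\in[0,1]$, and afterwards pays $\lambda(x_i,p_i)$. The predictive complexity $KG(x)$ of Vovk and Watkins [11] bounds from below, up to an additive constant, the total payment of every computable forecaster on $x$.

For the logarithmic loss, predictive complexity is a version of Kolmogorov complexity $K(x)$. For the square loss $(x_i-p_i)^2$ and similar bounded losses it is a different quantity. Kalnishkan [5] described the linear inequalities between such complexities, and easily predictable sequences were counted in [6]. Vyugin and V'yugin [12] proved that on sequences of length $n$ the worst-case gap between $K$ and $KG$ is a factor of order $\log n$.

A basic property of Kolmogorov complexity is the conservation inequality $K(\Phi(x))\le K(x)+O(1)$ for computable $\Phi$. Passing from $KG$ to $K$ and back by the inequalities of [12], one obtains only
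$$KG(\Phi(x))=O\big((KG(x)+1)\log n\big). \tag{1}$$
Some loss is unavoidable: in [13] an algorithm is constructed which, with positive probability, substantially increases predictive complexity.

We ask what replaces (1) for a *given* transformation. When can the length $n$ be removed? Which non-linear inequalities between $KG(\Phi(x))$ and $KG(x)$ can be optimal? What happens if the bits are only presented in another order? We have not found these questions in the literature.

The closest work on the last question concerns other settings. Cohen, Merhav and Weissman [3] bound the excess loss per symbol caused by a non-optimal scan of a data array. Ben-David, Kushilevitz and Mansour [1] compare mistake bounds of a concept class under the best and the worst order of instances. Our estimates are two-sided and hold for each permutation at each level of complexity. Transformations that do not increase a different notion of rank, the cut-rank, are studied in [2].

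We first reduce the problem to a question about ranks of trees (Proposition 2). The central step is an inequality for the rank of an image under an arbitrary map (Propositions 3 and 4). It is purely combinatorial, although its proof uses Vovk's aggregating algorithm [10]. Proposition 5 describes the possible rates of growth, and Propositions 6 and 7 treat permutations. The main results are collected in Theorems 1–3.

## 2 Predictive complexity

Sequences are finite and binary, $l(x)$ is the length of $x$, and $\Lambda$ is the empty sequence. Every sequence is a prefix and an extension of itself. We write $\log$ for the binary logarithm and $\#A$ for the cardinality of $A$.

Fix a computable, hence continuous, loss function $\lambda:\{0,1\}\times[0,1]\to[0,\infty)$. We need the first four of the five restrictions imposed in [12]:

1. for some rational $b>0$, $\max_\sigma\lambda(\sigma,p)\ge b$ for all $p$;
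2. $\lambda(0,0)=\lambda(1,1)=0$;
3. $\lambda$ is $\eta$-mixable for some rational $\eta>0$: for any predictions $p_i$ and probabilities $q_i$ there is $p$ such that $e^{-\eta\lambda(\sigma,p)}\ge\sum_iq_ie^{-\eta\lambda(\sigma,p_i)}$ for both $\sigma$;
4. $\lambda(0,1)=\lambda(1,0)=a$.

For the square loss one can take $a=1$, $b=1/4$ and $\eta=2$.

A *strategy* is any function $P$ from sequences to $[0,1]$. Its loss is
$$Loss_P(x)=\sum_{i\le l(x)}\lambda\big(x_i,P(x_1\ldots x_{i-1})\big).$$
A strategy is *binary* if it takes only the values 0 and 1. Its loss is then $a$ times the number of its errors.

A function $L\ge0$ is a *superloss process* if for every $x$ there is $p$ such that $L(x\sigma)\ge L(x)+\lambda(\sigma,p)$ for both $\sigma$. Such a function does not decrease under extension, and it majorizes the loss of some strategy.

If $L_1,L_2,\ldots$ are superloss processes and $q_i>0$ satisfy $\sum q_i\le1$, then $-\frac1\eta\ln\sum_iq_ie^{-\eta L_i}$ is a superloss process [10, 11]. In particular, any $N$ strategies can be aggregated into one strategy $P$ with
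$$Loss_P(x)\le\min_iLoss_{P_i}(x)+\frac{\ln N}{\eta}\quad\text{for all }x. \tag{2}$$

Below, $z$ ranges over finite objects and $j$ over positive integers.

**Proposition 1** [11]. *There is a function $KG(x|z)$, semicomputable from above and a superloss process in $x$ for each $z$, with the following property. If $L(x|z,j)$ is semicomputable from above and is a superloss process in $x$ for all $z,j$, then there is a constant $c$ such that for all $x,z,j$*
$$KG(x|z)\le L(x|z,j)+\frac2\eta\ln j+c .$$

This is the existence theorem for predictive complexity, applied to the mixture with weights $q_j=1/(2j^2)$. The condition $z$ does not affect its proof; see [13] for conditional complexity. We put $KG(x)=KG(x|\Lambda)$.

## 3 Summary of results

All statements of this section are proved in Section 4. Throughout, $k$ is a positive integer and $\sup\emptyset=0$.

For a partial computable map $\Phi$ from sequences to sequences, define
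$$F_\Phi(k)=\sup\{KG(\Phi(x)):x\in\operatorname{dom}\Phi,\ KG(x)\le k\}.$$

**Theorem 1.** *Exactly one of the following holds:*

- *(i) $F_\Phi$ is bounded;*
- *(ii) $F_\Phi(k)=\Theta(k)$ as $k\to\infty$;*
- *(iii) for every total computable $g$, we have $F_\Phi(k)>g(k)$ for all large $k$.*

*In case (iii) all values of $F_\Phi$ may be finite.*

Thus any inequality $KG(\Phi(x))\le g(\lceil KG(x)\rceil)$ with a computable $g$ implies a linear inequality $KG(\Phi(x))\le c\,KG(x)+c$.

To say which case occurs we need some definitions. A *perfect set of depth* 0 consists of one sequence. A perfect set of depth $r+1$ is a union of two perfect sets of depth $r$, consisting of extensions of $v0$ and of $v1$ respectively, for some $v$. The *rank* $\operatorname{rk}S$ is the supremum of the depths of perfect subsets of $S$. This is the Strahler number of the prefix tree of $S$, and a fixed-order form of Littlestone's dimension [8, 1].

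A finite set of rank at most 1 is a *comb*. Put
$$w(\Phi)=\sup\{\operatorname{rk}\Phi(S):S\subseteq\operatorname{dom}\Phi\text{ is a comb}\}.$$
Case (iii) occurs exactly when $w(\Phi)=\infty$ (Theorem 4).

Here is the basic example. For $0\le i<2^m$, let $\mathrm{bin}_m(i)$ be the $m$-digit binary notation of $i$. Let $\mathrm{un}_m(i)$ be the sequence of length $2^m-1$ whose only 1 is in position $i$, with no 1 if $i=0$. The map $\mathrm{un}_m(i)\mapsto\mathrm{bin}_m(i)$ takes a comb onto a perfect set of depth $m$. Addressing examples of this kind are well known in learning theory [9].

Now let $\Phi$ be a *finite map*, given by a non-empty table. Define
$$G_\Phi(k)=\sup\{KG(\Phi(x)|\Phi):KG(x|\Phi)\le k\},\qquad f(\Phi)=\max_x\frac{KG(\Phi(x)|\Phi)}{KG(x|\Phi)+1},$$
where $x$ ranges over $\operatorname{dom}\Phi$. For the restriction of a fixed total algorithm to sequences of length $n$, the condition $\Phi$ is equivalent to the condition $n$.

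We write $A\asymp B$ if $B/c-c\le A\le cB+c$. The constant $c$, and the constant $k_0$ below, depend only on $\lambda$ and the choice of $KG$.

**Theorem 2.**

- *(i) For every finite map, $f(\Phi)\asymp w(\Phi)$.*
- *(ii) For every finite map there are integers $m_1\ge m_2\ge\cdots\ge0$, almost all zero, such that $G_\Phi(k)\asymp m_1+\cdots+m_k$ for all $k\ge k_0$. Every such sequence of integers arises from some finite map.*

A comb in $\{0,1\}^n$ has at most $n+1$ elements, so $w(\Phi)\le\log(n+1)$ for maps on $\{0,1\}^n$. This accounts for the logarithm in (1).

A permutation $\pi$ of $\{1,\ldots,n\}$ defines the finite map $\pi x=x_{\pi(1)}\ldots x_{\pi(n)}$. We say that position $\pi(t)$ is *read at time* $t$. Position $j$ *overtakes* position $i$ if $j>i$ and $j$ is read before $i$.

A *crossing of order* $m\ge1$ is a pair $(H,E)$ of sets of positions such that $\#H=2^m-1$, $\#E=m$, and every element of $E$ overtakes every element of $H$. Crossings $(H_r,E_r)$ form a *system* if the $H_r$ are pairwise disjoint and the $E_r$ are pairwise disjoint. Let $W_\pi(k)$ be the largest sum of orders in a system of at most $k$ crossings.

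Let $d(\pi)$ be $n$ minus the length of a longest increasing subsequence of $\pi$. Finally, put
$$\Delta_\pi(k)=\sup\{KG(\pi x|\pi)-KG(x|\pi):l(x)=n,\ KG(x|\pi)\le k\}.$$

**Theorem 3.** *For all $n$, all $\pi$ and all $k\ge k_0$,*
$$\Delta_\pi(k)\asymp W_\pi(k).$$
*Moreover,*
$$f(\pi)\asymp W_\pi(1),\qquad\max_x|KG(\pi x|\pi)-KG(x|\pi)|\asymp d(\pi).$$

So a family of permutations preserves predictive complexity up to $O(1)$, or up to $o(n)$, exactly when it keeps the order of all but $O(1)$, or $o(n)$, positions. We give three examples.

- **Reversal.** Here $W_\pi(k)\asymp k\log(1+n/k)$ for $k\le n$. The upper bound follows from $\sum(2^{m_r}-1)\le n$, where $m_r$ are the orders. For the lower bound, put the $H_r$ in the left half and the $E_r$ in the right half. Reading backwards therefore already attains the factor in (1).
- **Bounded displacement.** If no position moves by more than $D\ge1$, a crossing of order $m$ has $2^m\le2D$. The factor is $O(\log 2D)$, whatever the length.
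- **Rotation.** Moving the last $\lfloor\log n\rfloor$ bits to the front gives a factor of order $\log n$. The inverse permutation gives a factor of order $\log\log n$.

## 4 Conservation inequalities

We begin with the relation between rank and predictive complexity. Let $S_v$ be the set of elements of $S$ that extend $v$. Call $v$ a *branching vertex* of $S$ if both $S_{v0}$ and $S_{v1}$ are non-empty. In that case
$$\operatorname{rk}S_v\ge1+\min_\sigma\operatorname{rk}S_{v\sigma}. \tag{3}$$
A perfect set of depth $r$ has $2^r$ elements, each of which passes through exactly $r$ branching vertices. It remains perfect if its elements are replaced by extensions.

Item (i) below is Littlestone's argument [8], and item (ii) is in essence the two-letter labelling of [12]. Enumerable trees of bounded rank, as in item (iii), were used by Kummer [7].

**Proposition 2.**

- *(i) A finite set has rank at most $r$ if and only if some binary strategy makes at most $r$ errors on each of its elements.*
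- *(ii) Every superloss process takes a value at least $br$ on every perfect set of depth $r$. In particular, $\operatorname{rk}\{x:KG(x|z)\le k\}\le k/b$.*
- *(iii) For every uniformly enumerable family of sets $S_{z,j}$ there is $c$ such that $KG(x|z)\le c(\operatorname{rk}S_{z,j}+\log j+1)$ for all $z,j$ and all $x\in S_{z,j}$.*

*Proof.* Walk from the root of a perfect set, and at each branching vertex take an edge on which the process grows by at least $b$. This proves (ii). Taking instead the edge on which a binary strategy errs proves the "if" part of (i). For the converse, predict at $v$ a bit $\sigma$ for which $S_{v\sigma}$ is non-empty and has the largest rank. By (3), each error on an element of $S$ decreases the rank of the current set $S_v$.

We prove (iii). Given $z,j$ and an integer $r\ge0$, enumerate $S_{z,j}$, stopping before the rank exceeds $r$. Let $S$ be the resulting set, and let $T$ consist of $\Lambda$ and all prefixes of elements of $S$. Put
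$$L(x)=a\min\{r-\operatorname{rk}S_u+l(x)-l(u):u\in T\text{ is a prefix of }x\}.$$
This function is non-negative and semicomputable from above uniformly in $z,j,r$. It is at most $ar$ on $S$.

If $x\sigma\notin T$, then $L(x\sigma)=L(x)+a$. If $x\sigma\in T$, then
$$L(x\sigma)=\min\{L(x)+a,\ a(r-\operatorname{rk}S_{x\sigma})\},\qquad L(x)\le a(r-\operatorname{rk}S_x).$$
Hence both $L(x0)$ and $L(x1)$ are at least $L(x)$, and by (3) one of them is at least $L(x)+a$. So $L$ is a superloss process, with predictions 0 and 1.

Encode $(j,r)$ by a positive integer at most $(j+r+1)^2$ and apply Proposition 1. If $S_{z,j}$ has finite rank, taking $r=\operatorname{rk}S_{z,j}$ gives the claim. Otherwise there is nothing to prove. □

For a finite non-empty set $Y$, put
$$V(Y)=\min_P\max_{y\in Y}Loss_P(y).$$
The minimum exists by compactness. By Proposition 2,
$$b\operatorname{rk}Y\le V(Y)\le a\operatorname{rk}Y. \tag{4}$$

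By (2), a union of $N$ sets costs at most $(\ln N)/\eta$ more than the worst of them. The next proposition replaces $\log N$ by the largest rank of a set of representatives. Put $\gamma=a+(\ln2)/\eta$.

**Proposition 3.** *Let $Y_1,\ldots,Y_N$ be finite non-empty sets, and let $w\ge0$ be an integer. Suppose that every set $\{y_1,\ldots,y_N\}$ with $y_i\in Y_i$ has rank at most $w$. Then*
$$V(Y_1\cup\cdots\cup Y_N)\le\max_iV(Y_i)+\gamma(w+1).$$

*Proof.* Let $I(v)$ be the set of indices $i$ such that $Y_i$ contains an extension of $v$. The set
$$Q=\{v:\#I(v)\ge2^{w+1}\}$$
is finite and closed under taking prefixes.

We claim that $\operatorname{rk}Q\le w$. Otherwise $Q$ contains a perfect set of depth $w+1$. Going through its $2^{w+1}$ elements $v$ one by one, we can assign to them distinct indices $i\in I(v)$. Extend each $v$ to an element of its set $Y_i$. This gives a perfect set of depth $w+1$ made of representatives of different sets, contrary to the assumption.

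By Proposition 2(i), some binary strategy $P_0$ makes at most $w$ errors on each element of $Q$. Let $P_i$ be a strategy attaining $V(Y_i)$. Define $P$ as follows. While the observed sequence is in $Q$, follow $P_0$. After the first prefix $v\notin Q$, use the aggregation (2) of the strategies $u\mapsto P_i(vu)$, $i\in I(v)$. There are fewer than $2^{w+1}$ of them; if there are none, predict arbitrarily.

Let $y\in Y_i$. If $y\in Q$, then $Loss_P(y)\le aw$. Otherwise write $y=vu$, where $v$ is the first prefix outside $Q$. The loss on $v$ is at most $a(w+1)$. Since $i\in I(v)$, the remaining loss is at most $V(Y_i)+(w+1)(\ln2)/\eta$. □

For any partial map $\Phi$, computable or not, let $\rho$ be the rank of its range, and put
$$R(k)=R_\Phi(k)=\sup\{\operatorname{rk}\Phi(S):S\subseteq\operatorname{dom}\Phi\text{ finite},\ \operatorname{rk}S\le k\}.$$
Then $R(1)=w(\Phi)$. Allowing infinite $S$ would not change $R$, since perfect sets are finite.

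**Proposition 4.** *For all positive integers $j$ and $k$,*
$$\min(k,\rho)\le R(k)\le\rho, \tag{5}$$
$$R(jk)\le\frac\gamma b\,j\,(R(k)+1). \tag{6}$$

Ranks do not depend on $\lambda$, so the square loss gives (6) with the absolute constant $4+2\ln2<5.4$.

*Proof.* If the range is non-empty, take in it a perfect set of depth $\min(k,\rho)$, and choose one preimage of each element. These preimages form a set of size at most $2^k$, and hence of rank at most $k$. This gives (5).

To prove (6), assume that $w=R(k)$ is finite. We show by induction on $j$ that
$$V(\Phi(S))\le j\gamma(w+1)$$
for every finite non-empty $S\subseteq\operatorname{dom}\Phi$ of rank at most $jk$. By (4), this implies (6). The case $j=1$ also follows from (4).

Let $j>1$, and let $P$ be a binary strategy with at most $jk$ errors on each element of $S$. Define the *key* of $x\in S$ to be the prefix ending with the $k$-th error of $P$, or $x$ itself if there are fewer than $k$ errors. Partition $S$ into classes with equal keys.

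Each class has rank at most $(j-1)k$. Indeed, a strategy that predicts the common key and then follows $P$ makes at most $(j-1)k$ errors on each member.

Any set containing one representative of each class has rank at most $k$. Indeed, follow $P$ until its $k$-th error. At that moment the key, and hence the representative, is known, so no further error need be made.

Consequently, any choice of representatives from the images of the classes has rank at most $w$. By induction, each of these images has $V\le(j-1)\gamma(w+1)$. Proposition 3 completes the step. □

Up to constant factors, the function $R$ of a finite map is subject to no restrictions besides monotonicity, (5) and (6).

**Proposition 5.** *For every finite map there are integers $m_1\ge m_2\ge\cdots\ge0$, almost all zero, such that $R(k)\asymp m_1+\cdots+m_k$. Every such sequence arises from some finite map.*

*Sketch of the proof.* By (5) and (6), $R$ is equivalent to a minimum of linear functions with integer coefficients. For the converse, we convert consecutive blocks from unary to binary form. The full proof is in Section 5.1. □

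**Proposition 6.** *For every permutation $\pi$ and every $k$,*
$$\min(k,d(\pi))\le W_\pi(k)\le d(\pi), \tag{7}$$
$$W_\pi(k)\le R_\pi(k)\le21\,(k+W_\pi(k)). \tag{8}$$

*Sketch of the proof.* Inequality (7) follows from Dilworth's theorem. For the lower bound in (8), we write a number in unary on $H_r$ and in binary on $E_r$. For the upper bound, we set aside a maximal system of crossings of a suitable order. Then at any time few other positions have been skipped and few have been read far ahead. This gives a short description of each element of a set with a perfect image. The full proof is in Section 5.2. □

**Proposition 7.** *There is a constant $c$ such that for every permutation $\pi$:*

- *(i) $KG(\pi x|\pi)\le KG(x|\pi)+c\,d(\pi)+c$ for all $x$;*
- *(ii) for every integer $1\le j\le d(\pi)/2$ there is $x$ with $KG(x|\pi)\le cj$ and $KG(\pi x|\pi)-KG(x|\pi)\ge j/c-c$.*

*Sketch of the proof.* For (i), we aggregate over the values of the bits outside a longest increasing subsequence. For (ii), we find a random pair of bits that is harder to predict in one order than in the other, and place copies of it on $j$ disjoint inversions. The full proof is in Section 5.3. □

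We now return to predictive complexity. The next theorem contains Theorem 1.

**Theorem 4.** *Let $\Phi$ be a partial computable map whose range has rank $\rho$.*

- *(i) If $\rho<\infty$, then $F_\Phi$ is bounded.*
- *(ii) If $\rho=\infty$ and $w(\Phi)<\infty$, then $F_\Phi(k)=\Theta(k)$.*
- *(iii) If $w(\Phi)=\infty$, then $F_\Phi$ eventually exceeds every total computable function.*

*There is a total computable $\Phi$ with $w(\Phi)=\infty$ and $F_\Phi(k)<\infty$ for all $k$.*

*Proof.* (i) Apply Proposition 2(iii) to the range.

(ii) The sets $A_k=\{x\in\operatorname{dom}\Phi:KG(x)<k+1\}$ are uniformly enumerable and have rank at most $(k+1)/b$. By (6) and $R(1)<\infty$, their images have rank $O(k)$. Proposition 2(iii) gives $F_\Phi(k)=O(k)$.

Conversely, given $j$, we can find by search a set of $2^j$ sequences whose image is perfect of depth $j$. This set has rank at most $j$, so its elements have complexity at most $cj$ for a constant $c$. By Proposition 2(ii), $F_\Phi(k)\ge b\lfloor k/c\rfloor$.

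(iii) Let $g$ be total and computable. Given $k$, find by search a comb whose image has rank greater than $g(k)/b$. By Proposition 2(iii), its elements have complexity $O(\log k+1)$, which is at most $k$ for large $k$. By Proposition 2(ii), the image of one of them has complexity greater than $g(k)$.

For the last assertion, let $KG^j$ be a computable non-increasing sequence of rational approximations converging to $KG$. Let $z_j$ be the first sequence of length $j$ such that $KG^j(u)\ge b\,l(u)$ for all its prefixes $u$. It exists, because one can always append a bit that increases $KG$ by at least $b$.

Fix $i$. For all large $j$ we have $KG(u)\ge KG^j(u)-1$ for every $u$ of length $i$, and therefore $KG(z_j)\ge bi-1$. Thus $KG(z_j)\to\infty$. Define
$$\Phi(z_j0^{2^j+i})=\mathrm{bin}_j(i)\qquad(j\ge1,\ 0\le i<2^j),$$
and put $\Phi(x)=\Lambda$ for all other $x$. The displayed arguments have distinct lengths, so $\Phi$ is well defined, total and computable.

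For fixed $j$ these arguments form a set of rank 0 whose image has rank $j$. Hence $w(\Phi)=\infty$. On the other hand, only finitely many $z_j$ have an extension of complexity at most $k$. So $\Phi$ takes finitely many values on $\{x:KG(x)\le k\}$, and $F_\Phi(k)<\infty$. □

**Theorem 5.** *For all finite maps $\Phi$ and all $k\ge k_0$, we have $G_\Phi(k)\asymp R_\Phi(k)$.*

*Proof.* All families below are enumerable uniformly in $z=\Phi$, so the constants do not depend on $\Phi$.

The set $\{x\in\operatorname{dom}\Phi:KG(x|\Phi)<k+1\}$ has rank at most $\lceil2/b\rceil k$. By (6), its image has rank $O(R(k)+1)$. Proposition 2(iii) gives
$$G_\Phi(k)=O(R(k)+\log k+1).$$
If $k\le\rho$, then $\log k\le R(k)$ by (5). If $k>\rho$, then $R(k)=\rho$, and we apply Proposition 2(iii) to the whole range instead. In both cases $G_\Phi(k)=O(R(k)+1)$.

Conversely, from $\Phi$ and $j$ we can compute a non-empty set of rank at most $j$ whose image has rank $R(j)$. Its elements satisfy $KG(x|\Phi)\le cj$ for an integer constant $c$. For $k\ge c$, take $j=\lfloor k/c\rfloor$. Then $G_\Phi(k)\ge bR(j)$ by Proposition 2(ii), while $R(k)\le R(2cj)=O(R(j)+1)$ by (6). □

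*Proof of Theorem 2.* Item (ii) follows from Theorem 5 and Proposition 5.

For (i), Theorem 5 and (6) give $G_\Phi(k)=O(k(w(\Phi)+1))$ for $k\ge k_0$. Taking $k=\max(k_0,\lceil KG(x|\Phi)\rceil)$ bounds $f(\Phi)$ from above. The lower bound follows from $f(\Phi)\ge G_\Phi(k_0)/(k_0+1)$, Theorem 5, and $R(k_0)\ge w(\Phi)$. □

*Proof of Theorem 3.* Write $d=d(\pi)$, $W=W_\pi(k)$ and $\Delta=\Delta_\pi(k)$. Increase $k_0$, if necessary, so that always $KG(0^n|\pi)\le k_0$. Then $\Delta\ge0$. Proposition 7(ii), with $j=\lfloor\min(k/c,d/2)\rfloor$ when this is positive, gives
$$\min(k,d)=O(\Delta+1). \tag{9}$$

If $k\ge d$, then $W=d$ by (7). So $\Delta\asymp W$ by (9) and Proposition 7(i).

If $k<d$, then $k\le W$ by (7). Hence $G_\pi(k)\asymp W$ by (8) and Theorem 5. By definition, $\Delta\le G_\pi(k)\le\Delta+k$, and $k=O(\Delta+1)$ by (9). Again $\Delta\asymp W$.

The formula for $f(\pi)$ follows from Theorem 2(i) and (8) with $k=1$. For the last formula, let $k\to\infty$ for both $\pi$ and $\pi^{-1}$. We have $d(\pi^{-1})=d(\pi)$, and replacing the condition $\pi$ by $\pi^{-1}$ changes complexity by $O(1)$. □

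## 5 Appendix

Let $B(N,k)=\sum_{i\le k}\binom Ni$. For $0<\theta\le1$ we have $\theta^kB(N,k)\le(1+\theta)^N\le2^{2\theta N}$, so
$$\log B(N,k)\le k\log(1/\theta)+2\theta N. \tag{10}$$

### 5.1 Proof of Proposition 5

If $\rho=0$, take all $m_r=0$. Otherwise $R(k)\ge1$ by (5), and (6) gives $R(jk)\le CjR(k)$ with $C=2\gamma/b\ge1$. Put $g(0)=0$ and, for $k\ge1$,
$$g(k)=\min\Big\{\rho,\ \min_{1\le s\le\rho}\big(R(s)+k\lceil R(s)/s\rceil\big)\Big\}.$$
This function is integer-valued, non-decreasing, concave and eventually constant. Its differences $m_r=g(r)-g(r-1)$ therefore form a sequence of the required kind.

For each $s$ we have $R(k)\le R(\lceil k/s\rceil s)\le C(1+k/s)R(s)$. Together with $R(k)\le\rho$, this gives $R(k)\le Cg(k)$. If $k\le\rho$, taking $s=k$ gives $g(k)\le2R(k)+k\le3R(k)$. If $k>\rho$, then $g(k)\le\rho=R(k)$. Thus $R\asymp g$.

Conversely, let $m_1\ge\cdots\ge m_N\ge1$ be the non-zero terms of a given sequence, and put $g(k)=m_1+\cdots+m_k$. Define the injective map
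$$\Phi\big(\mathrm{un}_{m_1}(i_1)\ldots\mathrm{un}_{m_N}(i_N)\big)=\mathrm{bin}_{m_1}(i_1)\ldots\mathrm{bin}_{m_N}(i_N).$$
The arguments with $i_r=0$ for all $r>k$ contain at most $k$ ones, and their image is perfect of depth $g(k)$. So $R(k)\ge g(k)$, with equality if $k\ge N$.

Let $k<N$. Suppose that $\operatorname{rk}S\le k$ and that $\Phi(S)$ is perfect of depth $h$. Fix a binary strategy $P$ with at most $k$ errors on each element of $S$.

To describe $x\in S$, first give $i_1,\ldots,i_k$. Then consider $r=k+1,\ldots,N$ in turn. If all elements of $S$ with the known values $i_1,\ldots,i_{r-1}$ have the same $i_r$, write nothing. Otherwise write the error indicators of $P$ on the $r$-th block of $x$. They determine this block, and there are fewer than $2^{m_k}$ of them.

In the second case, $\Phi(x)$ passes a branching vertex of $\Phi(S)$ within its $r$-th block. So this case occurs at most $h$ times. The indicators, padded with zeros, form a sequence of length $h2^{m_k}$ with at most $k$ ones. Therefore
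$$2^h\le2^{g(k)}B(h2^{m_k},k).$$
By (10) with $\theta=2^{-m_k-2}$,
$$h\le g(k)+k(m_k+2)+h/2\le4g(k)+h/2 .$$
Hence $R(k)\le8g(k)$. □

### 5.2 Proof of Proposition 6

*Inequality (7).* Overtaking is a strict partial order on positions. Its antichains are the sets that are read in increasing order, so a largest antichain has $n-d(\pi)$ elements. By Dilworth's theorem [4], this is also the least number of chains in a partition of the positions.

A system of $s$ crossings of order 1 corresponds to a partition into $n-s$ chains, the crossings being the pairs of neighbours in the chains. So a largest such system has $d(\pi)$ members, which gives the lower bound. A crossing of order $m$ contains $m$ disjoint crossings of order 1, which gives the upper bound.

*The lower bound in (8).* Take a system of at most $k$ crossings $(H_r,E_r)$ whose orders $m_r$ sum to $W_\pi(k)$. For any numbers $0\le i_r<2^{m_r}$, form two sequences of length $n$. The sequence $e$ carries $\mathrm{un}_{m_r}(i_r)$ on each $H_r$ and zeros elsewhere. The sequence $s$ carries $\mathrm{bin}_{m_r}(i_r)$ on each $E_r$ and zeros elsewhere. Let $S$ be the set of all resulting sums $x=e\oplus s$ modulo 2.

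Since $H_r$ lies to the left of $E_r$, the bit $s_j$ is determined by $e_1\ldots e_{j-1}$. By induction on $j$, the prefix $x_1\ldots x_{j-1}$ determines $e_1\ldots e_{j-1}$, and hence $s_j$. The strategy that predicts $s_j$ errs only at the ones of $e$. Thus $\operatorname{rk}S\le k$.

Since $E_r$ is read before $H_r$, the bit $e_j$ is determined by the bits of $s$ at positions read before $j$. By induction on $t$, the first $t$ bits of $\pi x$ and the first $t$ bits of $\pi s$ determine each other. So $\pi(S)$ and the set of all $\pi s$ have isomorphic prefix trees. The latter set is a subcube of dimension $W_\pi(k)$, and therefore $\operatorname{rk}\pi(S)=W_\pi(k)$.

*The upper bound in (8).* Put $m=\lfloor W_\pi(k)/k\rfloor+1$, so that
$$W_\pi(k)<km\le W_\pi(k)+k.$$
Take a system of crossings of order $m$ that is maximal under inclusion. It has fewer than $k$ members. Let $H^*$ and $E^*$ be the unions of their first and second components. Then $\#H^*\le k2^m$ and $\#E^*\le km$. By maximality, no crossing $(H,E)$ of order $m$ has both $H\cap H^*=\emptyset$ and $E\cap E^*=\emptyset$.

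Consider the positions outside $E^*$ that are read before time $t$. Let $u_t$ be the $m$-th largest of them, or 0 if there are fewer than $m$. The numbers $u_t$ do not decrease. Let $U_t$ be the set of positions $i\le u_t$ not read before time $t$. We use two facts.

**(a)** $\#(U_t\setminus H^*)<2^m$. Indeed, if $u_t>0$, each element of $U_t$ is overtaken by the $m$ largest positions just considered. A violation of (a) would then contradict maximality.

**(b)** For each position $i$, there are at most $m$ times $t$ with $\pi(t)\notin E^*$ and $u_t<i\le\pi(t)$. Indeed, after $m$ such times we have $u_t\ge i$.

Now let $S\subseteq\{0,1\}^n$ have rank at most $k$, and let $\pi(S)$ be perfect of depth $h\ge1$. Fix a binary strategy $P$ with at most $k$ errors on each element of $S$. For $x\in S$, let $t_1<\cdots<t_h$ be the times $t$ at which the first $t-1$ bits of $\pi x$ form a branching vertex of $\pi(S)$.

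In the spirit of the counting argument in [12], we recover $x$ from two sequences $\alpha$ and $\beta$ with few ones. The recovery has $h$ stages. At the start of stage $r$, we know $t_r$, all bits read before time $t_r$, and all bits recovered at earlier stages. The stage has two steps.

1. Go through the still unknown positions $i\le u_{t_r}$ in increasing order. For each of them, the next symbol of $\alpha$ is 1 if $P$ errs on $x$ at $i$, and 0 otherwise. All bits to the left of $i$ are known, so this symbol determines $x_i$.
2. Extend the first $u_{t_r}$ bits of $x$ to length $n$ by following the predictions of $P$. Use the bit of this extension at position $j=\pi(t_r)$ as a guess for $x_j$. The symbol $\beta_r$ is 1 if the guess is wrong, and 0 otherwise.

After step 2 we know $x_j$. The tree of $\pi(S)$ then determines $t_{r+1}$ and all bits read before that time, or all of $x$ if $r=h$.

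The positions treated in step 1 are distinct, and at stage $r$ they belong to $U_{t_r}$. By (a), $\alpha$ has length at most $(h+k)2^m$, and we pad it with zeros to this length. It contains at most $k$ ones.

The guess in step 2 can be wrong only if $P$ errs on $x$ at some position $i$ with $u_{t_r}<i\le j$. By (b), this happens at no more than $km$ stages with $j\notin E^*$. There are at most $km$ stages with $j\in E^*$. So $\beta$ contains at most $2km$ ones, and
$$2^h\le B\big((h+k)2^m,k\big)\,B(h,2km).$$
Apply (10) with $\theta=2^{-m-3}$ to the first factor and with $\theta=1/8$ to the second:
$$h\le k(m+3)+\frac{h+k}4+6km+\frac h4 .$$
Hence $h\le14km+6.5k\le21km\le21(k+W_\pi(k))$. □

### 5.3 Proof of Proposition 7

(i) Compute from $\pi$ a set $D$ of $d=d(\pi)$ positions whose complement is read in increasing order. Fix an assignment $\alpha\in\{0,1\}^D$.

Regard a sequence $y$ of length $t\le n$ as giving values to the positions $\pi(1),\ldots,\pi(t)$. Let $i$ be the largest of these positions outside $D$, or 0 if there is none. Every position up to $i$ outside $D$ has then received a value from $y$. Let $\hat y$ be the sequence of length $i$ that has these values outside $D$ and agrees with $\alpha$ on $D$. Put
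$$L(y|\pi,\alpha)=KG(\hat y|\pi)+a\,\#\{s\le t:\pi(s)\in D\}.$$
Beyond length $n$, let $L$ grow by $a$ at each step. This function is semicomputable from above.

We check that $L$ is a superloss process. If $t\ge n$ or $\pi(t+1)\in D$, both continuations add $a$, and the prediction 0 suffices. Otherwise $\widehat{y\sigma}=v\sigma$, where $v$ extends $\hat y$ and does not depend on $\sigma$. For some $p$ and both $\sigma$,
$$KG(v\sigma|\pi)\ge KG(v|\pi)+\lambda(\sigma,p)\ge KG(\hat y|\pi)+\lambda(\sigma,p),$$
as required.

If $\alpha$ is the restriction of $x$ to $D$, then $\widehat{\pi x}$ is a prefix of $x$. So $L(\pi x|\pi,\alpha)\le KG(x|\pi)+ad$. Numbering the assignments by $j\le2^d$ and applying Proposition 1 proves (i).

(ii) For a random sequence $X$ of fixed length, the least expected loss of a strategy is
$$\mathcal E(X)=\sum_i\mathbf E\,\varphi\big(\Pr(X_i=1\mid X_1\ldots X_{i-1})\big), \tag{11}$$
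where $\varphi(q)=\min_p\big(q\lambda(1,p)+(1-q)\lambda(0,p)\big)$. Note that $\varphi(0)=0$ and $\varphi(1/2)\ge b/2$.

We claim that there is a random pair of bits $(\xi,\zeta)$ with $\mathcal E(\zeta\xi)>\mathcal E(\xi\zeta)$. Otherwise, by symmetry, equality holds for every pair. Conditioning on the preceding bits in (11), we see that $\mathcal E$ is unchanged by swapping adjacent positions, and hence by any permutation. But for a uniformly random $i<2^m$,
$$\mathcal E\big(\mathrm{un}_m(i)\,\mathrm{bin}_m(i)\big)\le a,\qquad\mathcal E\big(\mathrm{bin}_m(i)\,\mathrm{un}_m(i)\big)\ge mb/2 .$$
For $m>2a/b$ this is a contradiction.

Fix such a pair and put $\mu=\mathcal E(\zeta\xi)$. By continuity there are $\delta>0$ and a two-step strategy $P$ with rational predictions such that $\mathbf E\,Loss_P(\xi\zeta)\le\mu-\delta$.

Compute from $\pi$ a maximal family of disjoint pairs of positions in which one position overtakes the other. The uncovered positions form an antichain, so there are at least $d(\pi)/2$ pairs. Let $X$ carry independent copies of $(\xi,\zeta)$ on the first $j$ pairs, with $\xi$ in the smaller position, and zeros elsewhere.

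The strategy that uses $P$ on each of these pairs and predicts 0 elsewhere is computable from $\pi$ and $j$. By Proposition 1, every value $x$ of $X$ has $KG(x|\pi)=O(j)$, and
$$\mathbf E\,KG(X|\pi)\le j(\mu-\delta)+\frac2\eta\ln j+O(1).$$
In $\pi X$ every pair appears in the order $\zeta,\xi$. Since $KG(\cdot|\pi)$ majorizes the loss of a strategy, (11) and independence give
$$\mathbf E\,KG(\pi X|\pi)\ge\mathcal E(\pi X)=j\mu .$$
Hence some value $x$ of $X$ satisfies
$$KG(\pi x|\pi)-KG(x|\pi)\ge\delta j-\frac2\eta\ln j-O(1)\ge\frac{\delta j}2-O(1).\qquad\square$$
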